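# Stationarity of MAGMAR-Copula Time Series of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MAGMAR$(p,q)$-copula time series is obtained by driving a D-vine autoregression with a $q$-dependent moving aggregate (MAG). Outside the Gaussian case, stationarity has been established only for $p=1$, under a contraction condition. We treat all orders without contraction. A stationary ergodic solution exists if the autoregressive pair copulas satisfy a tail independence condition and the MAG-copula has finite mutual information. For tail dependent pair copulas, a solution exists if this information is below an explicit threshold. If the MAG part is invertible, the solution is unique in law and $\beta$-mixing. Tail independence cannot be dropped: every tail dependent Clayton, Gumbel or Joe copula is the first pair copula of a model with $p=2$ that has no stationary solution. Invertibility cannot be dropped either, since a MAGMAR$(1,1)$ model can have three different stationary laws.

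*Keywords:* Copula-based time series, Ergodicity, Invertibility, Relative entropy, Tail dependence, Vine copula

## 1. Introduction

Copulas allow the serial dependence of a stationary time series to be specified separately from its marginal distribution. The approach goes back to Darsow et al. (1992) and Chen and Fan (2006). Mixing of the resulting first-order chains was studied by Chen et al. (2009), Beare (2010) and Longla and Peligrad (2012). Higher orders are usually built from stationary D-vines, see Bladt and McNeil (2022) and Nagler et al. (2022).

To obtain memory beyond a fixed lag, Pappert (2024) replaces the independent innovations of a D-vine autoregression by a non-linear moving aggregate. The resulting MAGMAR$(p,q)$-copula model contains the Gaussian ARMA model. Unlike its Markov predecessors, it is not stationary by construction, because dependent innovations do not preserve the uniform distribution. Proposition 5 of Pappert (2024) gives stationarity and ergodicity for $p=1$ if some transformation of the updating map contracts on average. The case $p>1$ is left open there, although the model preferred for US inflation has $p=4$. The question matters for estimation, since the marginal adjustment of the model is defined through its stationary distribution.

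In this paper we prove existence, uniqueness and mixing for arbitrary $p$ and $q$. Existence holds for every combination of normal copulas and copulas with bounded density, provided only that the MAG-copula has finite mutual information. For $t$, Clayton and Gumbel pair copulas it holds under an explicit bound on that information. For $p=1$ and the usual stochastically increasing families, no such bound is needed. Uniqueness and $\beta$-mixing follow from invertibility of the MAG part. We then show that restrictions of this kind are unavoidable. In contrast to the linear case, a moving aggregate can make a stationary autoregression drift to the boundary, and it can create several stationary laws.

The main idea is to compare the model with the D-vine Markov process in relative entropy. Relative entropy does not depend on the direction of time. Therefore it controls the backward Rosenblatt residuals as well as the forward ones, and the two bounds can be carried down the vine one tree at a time.

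Sect. 2 describes the model and reviews earlier results. Sect. 3 contains the results on existence and uniqueness, and Sect. 4 examines their sharpness. In Sect. 5 they are applied to the specifications of Pappert (2024). Sect. 6 concludes. All proofs are in the Appendix.

## 2. Copula-based Time Series Models

We first fix notation for D-vines, then define the model and its solutions, and last review what is known.

### 2.1. Copulas and stationary D-vines

Let $C_1,\dots,C_p$ be bivariate copulas with densities $c_j$ and $h$-functions
$$h_j(x|y)=\int_0^x c_j(s,y)\,ds,\qquad \tilde h_j(y|x)=\int_0^y c_j(x,s)\,ds .$$
Throughout, $c_j$ is continuous and positive on $(0,1)^2$, and $h_j(1|y)=\tilde h_j(1|x)=1$ for all $x,y$. By Scheffé's lemma, the $h$-functions and their inverses are jointly continuous. The forward and backward residuals of a sequence $\{U_t\}$ are $F^0_t=B^0_t=U_t$ and
$$F^j_t=h_j(F^{j-1}_t\,|\,B^{j-1}_{t-1}),\qquad B^j_t=\tilde h_j(B^{j-1}_{t-1}\,|\,F^{j-1}_t),\qquad j=1,\dots,p. \tag{1}$$

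Let $P$ be the law of the stationary D-vine process with these pair copulas. We use the following standard properties of $P$ (Joe, 2014; Bladt and McNeil, 2022).

- The process is stationary and Markov of order $p$, with uniform margins.
- $F^j_t$ is the conditional distribution function of $U_t$ given $U_{t-j},\dots,U_{t-1}$, evaluated at $U_t$. Likewise, $B^j_t$ is that of $U_{t-j}$ given $U_{t-j+1},\dots,U_t$, evaluated at $U_{t-j}$.
- Given $U_{t-j+1},\dots,U_{t-1}$, the pair $(F^{j-1}_t,B^{j-1}_{t-1})$ has law $C_j$.

A copula $C$ is *stochastically increasing* (SI) if $h(x|y)$ is non-increasing in $y$. It is *doubly SI* if also $\tilde h(y|x)$ is non-increasing in $x$. Its lower tail dependence function is $\Lambda(x,y)=\lim_{u\downarrow0}C(ux,uy)/u$, if this limit exists, and $\Lambda(1,1)$ is its lower tail dependence coefficient. The upper versions are those of the survival copula. The maximal correlation of $C_j$ is $\rho_j=\sup_{f,g}\operatorname{Corr}(f(X),g(Y))$, where $(X,Y)\sim C_j$. Clayton parameters are always positive.

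### 2.2. The MAGMAR$(p,q)$ model

Let $p,q\ge1$, let $w_t$ be iid uniform, and put $W_t=(w_t,\dots,w_{t-q+1})$. The MAG-copula is a $(q+1)$-variate copula whose last $q$ coordinates are independent. We write its density as $c_\theta(v|a)$, with $v\in(0,1)$ and $a\in(0,1)^q$, and set $h_\theta(v|a)=\int_0^v c_\theta(s|a)\,ds$. We assume that $c_\theta$ is continuous and positive and that $h_\theta(1|a)=1$ for all $a$. The updating equation of Pappert (2024) is
$$F^p_t=V_t,\qquad V_t=h_\theta^{-1}(w_t\,|\,W_{t-1}). \tag{2}$$
The sequence $\{V_t\}$ is stationary and $q$-dependent, with uniform margins.

Solving Eq. 1 for $U_t$ shows that $X_t=(U_t,\dots,U_{t-p+1},W_t)$ is a Markov chain on $(0,1)^{p+q}$ with a continuous updating map. Given $X_{t-1}$, the variable $U_t$ has the positive density
$$c_\theta(F^p_t|W_{t-1})\prod_{j=1}^p c_j(F^{j-1}_t,B^{j-1}_{t-1}). \tag{3}$$

**Definition 1.** A *stationary solution* is a strictly stationary process $\{(U_t,w_t)\}_{t\in\mathbb Z}$ in $(0,1)^2$ that satisfies Eq. 2 and in which $w_t$ is uniform and independent of $\{(U_s,w_s)\}_{s<t}$.

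Stationary solutions correspond to invariant laws of $\{X_t\}$. We measure the strength of the MAG part by its mutual information
$$I=\int c_\theta\log c_\theta\in[0,\infty].$$
For a MAG D-vine, $I$ is the sum of the corresponding integrals over its $q$ pair copulas. It is finite if their densities are bounded by a power of $1/(xy(1-x)(1-y))$. This includes the normal, $t$, Frank, Clayton, Gumbel and Joe families.

### 2.3. Review of known stationarity results

For $p=1$, Pappert (2024) applies Theorem 4.40 of Douc et al. (2014). This requires a change of scale after which $u\mapsto h_1^{-1}(V_t|u)$ has a Lipschitz constant with negative expected logarithm. The condition is examined there for the normal, $t$ and Clayton copulas, in part numerically. Palaisti (2026) applies the Gaussian MAGMAR$(1,1)$ model to count data. Pappert and Joe (2026) study the MAG$(1)$ process and the related model of Joe (2014, Sect. 3.14). There the autoregression has independent innovations, so the present difficulty does not arise.

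General results for recursions with dependent noise use contraction (Debaly and Truquet, 2021), monotonicity on a compact interval (Foss et al., 2018), or autoregressive noise with conditions on the coefficients (Gerencsér and Rásonyi, 2026). We are not aware of a stationarity result for non-Gaussian MAGMAR models with $p>1$.

## 3. Stationarity of MAGMAR-Copulas

Existence depends on the tails of the pair copulas, and uniqueness on the MAG part. We treat the two questions in turn.

### 3.1. Existence

**Definition 2.** A bivariate copula is *proper* if, for every $\delta>0$, the set
$$\{(x,y):\ h(x|y)\in[\delta,1-\delta],\ \ \tilde h(y|x)\in[\delta,1-\delta]\}$$
is contained in a compact subset of $(0,1)^2$.

This is a form of tail independence: in an extreme pair, at least one variable is also extreme given the other. Every copula with bounded density is proper, and so is every doubly SI copula whose two tail dependence coefficients vanish (Lemma A.1). In particular, all normal, Frank and Plackett copulas are proper.

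**Proposition 1 (Existence).** *The MAGMAR$(p,q)$ model has a stationary and ergodic solution in each of the following cases.*

*i) $C_1,\dots,C_p$ are proper and $I<\infty$.*

*ii) $C_1,\dots,C_p$ are arbitrary and*
$$1-e^{-I}<\frac1p\prod_{j=1}^p\frac{1-\rho_j}{2}. \tag{4}$$

*iii) $p=1$, $C_1$ is SI, its lower and upper tail dependence functions exist, and both tail dependence coefficients are less than one. In this case $U_t$ can be taken to be a function of $w_t,w_{t-1},\dots$*

*Proof.* See Appendix B.1. ∎

The Clayton, Gumbel and $t$ copulas (with $\nu>2$) have maximal correlation below one (Longla and Peligrad, 2012, Sect. 3.2), as does the normal copula. Hence the right side of Eq. 4 is positive for every vine built from these families. Part iii) covers the Clayton, Gumbel and Joe copulas for all parameter values and all MAG-copulas.

By Eq. 3, the marginal distribution function $\Psi$ of a stationary solution is continuous and strictly increasing. The adjusted series $\Psi(U_t)$ of Pappert (2024) is therefore well defined and uniform.

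### 3.2. Uniqueness and mixing

The likelihood of the model is computed from the residuals $\hat w_t=h_\theta(V_t|\hat W_{t-1})$, started at an arbitrary $\hat W_0$. The following condition expresses that this starting value has only a bounded effect.

**Definition 3.** Let $\mathcal L_a$ be the law of $\{V_t\}_{t\ge1}$ when $W_0=a$. The MAG part is *invertible* if the laws $\mathcal L_a$, $a\in(0,1)^q$, are mutually absolutely continuous.

Lemma A.2 gives sufficient conditions. A normal MAG$(q)$ part is invertible if its moving average polynomial has no zero in the closed unit disc. For $q=1$ this means $|\theta|<1/\sqrt2$. Invertibility also follows from the contraction of the residual recursion that Pappert (2024) assumes for consistency, together with a local Lipschitz bound on $\log c_\theta$.

**Proposition 2 (Uniqueness and mixing).** *Let the MAG part be invertible and suppose that a stationary solution exists. Then the following holds.*

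*i) The law of $\{U_t\}$ is the same for all stationary solutions, and it is $\beta$-mixing.*

*ii) From every initial state, the law of $\{U_{n+t}\}_{t\ge1}$ converges to the stationary law in total variation as $n\to\infty$.*

*iii) In the setting of Proposition 1 iii), the MAG$(\infty)$ representation converges. That is, for every $u\in(0,1)$ the compositions*
$$h_1^{-1}(V_t|\cdot)\circ\dots\circ h_1^{-1}(V_{t-n}|\cdot)(u)$$
*converge almost surely to a stationary solution that does not depend on $u$.*

*Proof.* See Appendix B.2. ∎

## 4. Sharpness of the Conditions

In a linear ARMA model, a stable autoregression has exactly one stationary solution for every moving average part. We show that both existence and uniqueness can fail for copulas.

### 4.1. Models without a stationary solution

**Proposition 3.** *Let $C_1$ be doubly SI. Assume that its lower tail dependence function exists and is twice continuously differentiable on $(0,\infty)^2$, with $\partial_1\partial_2\Lambda>0$. Assume also that there are $M\ge1$ and $\eta>0$ with*
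$$1-h_1(ru|u)\le Mr^{-\eta}\qquad\text{for } r\ge1,\ 0<ru<1. \tag{5}$$
*Then there are a copula $C_2$ with continuous positive density on $[0,1]^2$, an order $q$ and an invertible normal MAG$(q)$ part such that the MAGMAR$(2,q)$ model has no stationary solution. From every initial state, $U_t\to0$ with positive probability.*

*Proof.* See Appendix B.3. ∎

Together with Proposition 1 i), this gives an exact characterization within the common monotone families.

**Corollary 1.** *Let $C_1$ be a normal, Frank, Plackett, Clayton, Gumbel or Joe copula. The following are equivalent.*

*i) Both tail dependence coefficients of $C_1$ vanish.*

*ii) Every MAGMAR model with first pair copula $C_1$, proper $C_2,\dots,C_p$ and $I<\infty$ has a stationary solution.*

*Proof.* See Appendix B.3. ∎

Proposition 3 allows arbitrarily weak tail dependence, but it uses a constructed $C_2$ and a persistent MAG part. The next example uses only standard families and allows an arbitrarily weak MAG$(1)$ part. Hence the right side of Eq. 4 cannot be replaced by a positive constant depending on $p$ alone.

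**Proposition 4.** *Let the MAG$(1)$-copula be normal with parameter $\theta\in(-1/\sqrt2,0)$. Let $C_1$ and $C_2$ be Clayton copulas with parameters $\alpha$ and $\varepsilon$. For every sufficiently small $\varepsilon>0$ there is $\alpha_0$ such that the MAGMAR$(2,1)$ model has no stationary solution when $\alpha>\alpha_0$.*

*Proof.* See Appendix B.4. ∎

### 4.2. Models with several stationary solutions

**Proposition 5.** *Let the MAG$(1)$-copula be the Frank copula with parameter $\theta\neq0$.*

*i) If $|\theta|<e^2$, then for every $p$ and all $C_1,\dots,C_p$ there is at most one stationary law of $\{U_t\}$.*

*ii) If $\theta<-e^2$, there is an SI copula $C_1$ with continuous positive density on $[0,1]^2$ such that the MAGMAR$(1,1)$ model has three stationary ergodic solutions with different marginal distributions.*

*Proof.* See Appendix B.5. ∎

The model in part ii) satisfies the assumptions of Proposition 1 i) and iii). No change of scale makes it contract on average, since contraction would imply uniqueness.

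## 5. Application to Published Specifications

The simulations of Pappert (2024) use a Gumbel AR-copula with parameter $1.4$, for which the contraction condition is not verified there. With the normal MAG-copula with parameter $0.3$, Propositions 1 iii) and 2 show that the model has a unique stationary law, is $\beta$-mixing and has a convergent MAG$(\infty)$ representation. With the $t$ MAG-copula, Proposition 1 iii) gives a stationary ergodic solution.

The model selected for US inflation has Gumbel, independence, normal and Gumbel pair copulas and a $t$ MAG-copula. It has a stationary ergodic solution whenever Eq. 4 holds. The bound is conservative, and we do not claim that the fitted parameters satisfy it. By Corollary 1, stationarity cannot be taken for granted when the first pair copula is Gumbel and $p>1$.

## 6. Conclusion

MAGMAR-copula models of every order have a stationary ergodic solution if their pair copulas are proper and the MAG-copula has finite information. Under tail dependence this remains true for weak moving aggregates and for regular SI models with $p=1$, but it fails in general at $p=2$. Invertibility yields uniqueness and $\beta$-mixing.

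Several questions remain. We do not determine the best threshold in Eq. 4 or a mixing rate. In cases i) and ii) of Proposition 1 we do not show that $U_t$ is a function of the innovations alone. For $p=1$, the contraction condition may still apply in cases not covered here, for example to a non-monotone tail dependent AR-copula combined with a strong MAG part.

## Appendix A. Supporting Results

### A.1. Verifying properness

**Lemma A.1.** *A copula is proper if a) its density is bounded, or b) it is doubly SI and both tail dependence coefficients vanish. Reflecting a coordinate preserves properness.*

*Proof.* Let $h(x|y)$ and $\tilde h(y|x)$ lie in $[\delta,1-\delta]$. If $c\le M$, then $x$, $y$, $1-x$ and $1-y$ are all at least $\delta/M$.

In case b), $C(x,y)=\int_0^yh(x|s)\,ds\ge\delta y$, and likewise $C(x,y)\ge\delta x$. With $m=\max(x,y)$ we obtain $C(m,m)\ge\delta m$. Since $C(u,u)/u\to0$, this forces $m\ge m_0$ for some $m_0=m_0(\delta)>0$. Then $\min(x,y)\ge C(x,y)\ge\delta m_0$. The same argument for the survival copula bounds $1-x$ and $1-y$ from below.

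A reflection replaces one $h$-function by its complement, which leaves the condition in Definition 2 unchanged. ∎

### A.2. Verifying invertibility

**Lemma A.2.** *The MAG part is invertible in each of the following cases.*

*a) There is a metric $d$ such that, for all $W_0$ and $\hat W_0$, almost surely $d(W_t,\hat W_t)\to0$ exponentially fast. Moreover,*
$$|\log c_\theta(v|a)-\log c_\theta(v|a')|\le L(v,a)\,d(a,a')\quad\text{whenever } d(a,a')\le1,$$
*where $\int c_\theta\log^+L<\infty$.*

*b) $\Phi^{-1}(V_t)=\sum_{j=0}^q\vartheta_j\Phi^{-1}(w_{t-j})$ with $\vartheta_0>0$ and $\sum_j\vartheta_j^2=1$, and $\sum_j\vartheta_jz^j\ne0$ for $|z|\le1$.*

*c) $q=1$, $c_\theta$ is positive and continuously differentiable on $[0,1]^2$, and $\mathbb E\log|\partial_wh_\theta(V_1|w_0)|<0$, where the derivative is taken in the conditioning variable.*

*Proof.* Let $W_0=a$ and $\hat W_0=a'$. The log-likelihood ratio of $\mathcal L_a$ to $\mathcal L_{a'}$ on the first $n$ coordinates is
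$$\sum_{t=1}^n\big[\log c_\theta(V_t|W_{t-1})-\log c_\theta(V_t|\hat W_{t-1})\big].$$
If it has a finite limit $\mathcal L_a$-almost surely, then $\mathcal L_a\ll\mathcal L_{a'}$ (Durrett, 2019, Sect. 4.3.3). As $a$ and $a'$ are arbitrary, it suffices to prove this convergence.

a) By the Borel–Cantelli lemma, $\log^+L(V_t,W_{t-1})=o(t)$ almost surely. So the series converges absolutely.

b) Put $z_t=\Phi^{-1}(w_t)$ and $e_t=\Phi^{-1}(\hat w_t)-z_t$. Then $\sum_j\vartheta_je_{t-j}=0$, so $e_t\to0$ exponentially fast. The $t$-th term of the series is $z_te_t+e_t^2/2$, which is almost surely summable.

c) Since $\log c_\theta$ is Lipschitz, by a) it suffices that $D_t=|\hat w_t-w_t|$ decays exponentially. Choose $\varepsilon>0$ such that the bounded variables
$$\xi_t=\log\big(|\partial_wh_\theta(V_t|w_{t-1})|+\varepsilon\big)$$
have negative mean for $t\ge2$. By uniform continuity there is $\eta>0$ such that $D_{t-1}\le\eta$ implies $D_t\le e^{\xi_t}D_{t-1}$. With $M=\max c_\theta/\min c_\theta$ we also have $\hat w_s\le Mw_s$, and hence $D_s\le Mw_s$, for $s\ge1$.

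For large $N$ the event $E_s=\{\sup_n\sum_{t=s+2}^n\xi_t\le N\}$ has positive probability, and it is independent of $w_s$. By ergodicity, almost surely there is an $s\ge1$ for which $E_s$ occurs and $Mw_s\le\eta e^{-N-\|\xi\|_\infty}$. For this $s$, induction gives
$$D_n\le D_s\exp\Big(\sum_{t=s+1}^n\xi_t\Big)\le\eta\qquad\text{for all } n>s.$$
The ergodic theorem now yields exponential decay. ∎

### A.3. Forward and backward entropy bounds

In this subsection, the next one and parts i) and ii) of Appendix B.1, the recursion is started with $(U_{1-p},\dots,U_0)$ drawn from $P$, independently of the iid sequence $\{w_t\}_{t\ge1-q}$. Let
$$\mu_n=\frac1n\sum_{t=1}^n\operatorname{Law}(U_{t-p},\dots,U_t),$$
with coordinates labelled $0,\dots,p$. We also write $P$ for the law of such a block under the D-vine process.

For an integer interval $J\subset[0,p]$, let $f_J\ge0$ be the square root of the density of the $J$-marginal of $\mu_n$ with respect to that of $P$, with $f_\emptyset=1$. The measure $f_J^2P$ draws the coordinates in $J$ from $\mu_n$ and the others from their conditional law under $P$. We write $D(\cdot\|\cdot)$ for relative entropy. Its use to control time averages follows Donsker and Varadhan (1983).

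**Lemma A.3.** *For $J=[0,p-1]$ and for $J=[1,p]$ we have $D(\mu_n\|f_J^2P)\le I$.*

*Proof.* The density of $(W_0,V_1,\dots,V_n)$ is $\prod_{t=1}^nc_\theta(V_t|W_{t-1})$, so its relative entropy with respect to Lebesgue measure is $nI$. Let $Q_n$ be the law of $(U_{1-p},\dots,U_n)$, and let $P_n$ be its law under $P$. Both arise from the starting values and $(V_1,\dots,V_n)$ through the same map, with $V_t$ iid uniform in the case of $P_n$. By the data processing inequality, $D(Q_n\|P_n)\le nI$.

The time reversal of $P$ is also Markov of order $p$. The chain rule in reversed time therefore gives
$$nI\ge\sum_{t=1}^n\mathbb E\,D\Big(Q_n(U_{t-p}\in\cdot\,|\,U_{t-p+1},\dots,U_n)\,\Big\|\,P(U_{t-p}\in\cdot\,|\,U_{t-p+1},\dots,U_t)\Big).$$
By convexity, the $t$-th term does not increase if $U_{t+1},\dots,U_n$ are removed from the conditioning. It then equals $D(\nu_t\|\nu_t')$. Here $\nu_t$ is the law of the $t$-th block, and $\nu_t'$ is obtained from it by redrawing coordinate $0$ from its conditional law under $P$. The averages of $\nu_t$ and $\nu'_t$ are $\mu_n$ and $f_{[1,p]}^2P$. Joint convexity of $D$ proves the claim for $J=[1,p]$. The chain rule in forward time proves it for $J=[0,p-1]$ in the same way. ∎

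### A.4. From time averages to stationary solutions

The next lemma is the Krylov–Bogolyubov argument for Feller chains (cf. Meyn and Tweedie, 2009, Ch. 12).

**Lemma A.4.** *If $\limsup_n\frac1n\sum_{t=1}^n\mathbb P(U_t,\dots,U_{t-p+1}\in[\varepsilon,1-\varepsilon])>0$ for some $\varepsilon>0$, then a stationary ergodic solution exists.*

*Proof.* Let $T$ be the transition kernel of $\{X_t\}$, and let $\pi_n$ be the average of the laws of $X_1,\dots,X_n$. Since $W_t$ is uniform, some compact subset of $(0,1)^{p+q}$ has $\pi_n$-mass bounded away from zero along a subsequence. A further subsequence converges vaguely to a finite measure $\pi\neq0$.

Let $g\ge0$ be continuous with compact support. Then $Tg$ is continuous and non-negative, so along this subsequence
$$\pi(Tg)\le\liminf\pi_n(Tg)=\lim\pi_n(g)=\pi(g).$$
Thus $\pi T\le\pi$. The total masses agree, so $\pi T=\pi$. Normalize $\pi$ and take an ergodic component. ∎

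### A.5. A criterion for escape to the boundary

**Lemma A.5.** *Let the MAG part be invertible and fix $W_0$. Let $\zeta_1,\zeta_2,\dots$ be finite functions of $\{V_t\}_{t\ge1}$ with $\sum_{t\le n}\zeta_t\to-\infty$ almost surely. Suppose there is $u_0\in(0,1)$ such that, for all starting values,*
$$\log U_t\le\log U_{t-1}+\zeta_t\qquad\text{whenever } U_{1-p},\dots,U_{t-1}\le u_0 .$$
*Then $U_t\to0$ with positive probability from every initial state, and there is no stationary solution.*

*Proof.* Choose $N\ge0$ such that $\sup_n\sum_{t\le n}\zeta_t\le N$ with positive probability, and set $U_{1-p}=\dots=U_0=u_0e^{-N}$. On that event, induction gives $U_t\le u_0$ for all $t$, and $U_t\to0$. By Step 1 of Appendix B.2, which uses only invertibility, the event $\{U_t\to0\}$ then has positive probability from every initial state. A stationary sequence in $(0,1)$ tends to zero with probability zero. ∎

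## Appendix B. Proofs

### B.1. Proof of Proposition 1: Existence

**Part i).** Call a sequence $\{Z_t\}$ in $(0,1)$ *tight on average* if
$$\lim_{\delta\downarrow0}\limsup_n\frac1n\sum_{t=1}^n\mathbb P(Z_t\notin[\delta,1-\delta])=0 .$$
A shift of the time index does not affect this property.

The sequence $F^p_t=V_t$ is tight on average because it is uniform. Under $f_{[1,p]}^2P$ the backward residual $B^p$ of the block is uniform. For probability measures $\mu,\nu$ and any event $E$ one has $\mu(E)\log(1/\nu(E))\le D(\mu\|\nu)+\log2$. Hence Lemma A.3 gives
$$\frac1n\sum_{t=1}^n\mathbb P(B^p_t\notin[\delta,1-\delta])\le\frac{I+\log2}{\log(1/(2\delta))}.$$
So $\{B^p_t\}$ is tight on average as well.

Suppose that $\{F^j_t\}$ and $\{B^j_t\}$ are tight on average. By Eq. 1 and the properness of $C_j$, for every $\delta>0$ there is $\delta'>0$ such that
$$F^j_t,\,B^j_t\in[\delta,1-\delta]\quad\Longrightarrow\quad F^{j-1}_t,\,B^{j-1}_{t-1}\in[\delta',1-\delta'].$$
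Therefore $\{F^{j-1}_t\}$ and $\{B^{j-1}_t\}$ are tight on average. After $p$ steps we reach $F^0_t=U_t$, and Lemma A.4 applies.

**Part ii).** Norms and conditional expectations refer to $P$, and $\Pi_J$ denotes conditional expectation given the coordinates in $J$. For intervals $J'\subset J$ put
$$\Delta(J|J')=\|f_J-\Pi_{J'}f_J\|^2=1-\|\Pi_{J'}f_J\|^2 .$$

*Step 1: the top tree.* Let $J=[0,p]$, and let $J'$ be $[0,p-1]$ or $[1,p]$. By the Cauchy–Schwarz inequality, Jensen's inequality and Lemma A.3,
$$\|\Pi_{J'}f_J\|\ge\langle f_J,f_{J'}\rangle=\int\frac{f_{J'}}{f_J}\,d\mu_n\ge e^{-I/2}.$$
Thus $\Delta(J|J')\le1-e^{-I}$.

*Step 2: marginalization.* If $J'\subset J''\subset J$, then $f_{J''}=(\Pi_{J''}f_J^2)^{1/2}\ge\Pi_{J''}f_J\ge0$. Applying $\Pi_{J'}$ shows that $\Delta(J''|J')\le\Delta(J|J')$.

*Step 3: combining the two directions.* Let $J=[0,j]$, $J_-=[0,j-1]$, $J_+=[1,j]$ and $J_0=[1,j-1]$. We claim that
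$$(1-\rho_j)\,\Delta(J|J_0)\le\Delta(J|J_-)+\Delta(J|J_+). \tag{B.1}$$
This is the two-projection estimate familiar from the Gibbs sampler (cf. Liu et al., 1994).

Put $g=f_J-\Pi_{J_0}f_J$, $g_\pm=\Pi_{J_\pm}g$ and $s=\|g_-\|^2+\|g_+\|^2$. Given the coordinates in $J_0$, the coordinates $j$ and $0$ have copula $C_j$, and $g_\pm$ have mean zero. Hence $\langle g_-,g_+\rangle\le\rho_j\|g_-\|\|g_+\|$, and
$$s=\langle g,g_-+g_+\rangle\le\|g\|\sqrt{(1+\rho_j)s}.$$
So $s\le(1+\rho_j)\|g\|^2$. The right side of Eq. B.1 equals $2\|g\|^2-s$, and $\Delta(J|J_0)=\|g\|^2$. This proves the claim.

*Step 4: descent.* For $j=0,\dots,p$ let
$$e_j=\limsup_n\max\big\{\Delta([0,j]\,|\,[0,j-1]),\ \Delta([0,j]\,|\,[1,j])\big\}.$$
By Steps 2 and 3, the upper limits of $\Delta([0,j-1]\,|\,[1,j-1])$ and $\Delta([1,j]\,|\,[1,j-1])$ are at most $2e_j/(1-\rho_j)$.

The marginal densities of $\mu_n$ on $[1,j]$ and on $[0,j-1]$ differ by at most $2/n$ in $L^1$, so their square roots differ by at most $\sqrt{2/n}$ in $L^2$. As $P$ is stationary, it follows that
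$$\Delta([1,j]\,|\,[1,j-1])-\Delta([0,j-1]\,|\,[0,j-2])\to0 .$$
Hence $e_{j-1}\le2e_j/(1-\rho_j)$. With Step 1 and Eq. 4,
$$e_0\le(1-e^{-I})\prod_{j=1}^p\frac2{1-\rho_j}<\frac1p .$$

*Step 5: conclusion.* Let $m_n$ be the $\mu_n$-probability that coordinate $0$ lies in $[\varepsilon,1-\varepsilon]$. This coordinate is uniform under $P$, so by the Cauchy–Schwarz inequality
$$\sqrt{1-\Delta(\{0\}|\emptyset)}=\int f_{\{0\}}\,dP\le\sqrt{m_n}+\sqrt{2\varepsilon}.$$
For small $\varepsilon$ we obtain $\limsup_n(1-m_n)<1/p$. The averaged laws of the other coordinates differ from that of coordinate $0$ by at most $p/n$. A union bound over $p$ coordinates verifies the assumption of Lemma A.4.

**Part iii).** We use a backward bound in the manner of Loynes (1962). The maps $g_v(u)=h_1^{-1}(v|u)$ are continuous and non-decreasing in $u$. By the SI property, $u\,h_1(uv|u)\le C_1(uv,u)\le uv$. Hence $g_v(u)\ge uv$.

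Let $r(v)=\liminf_{u\downarrow0}g_v(u)/u\in[v,\infty]$, and let $V$ be uniform. The concave functions $s\mapsto C_1(u,su)/u$ converge to $\Lambda(1,s)$. So their derivatives $h_1(u|su)$ converge to $\partial_2\Lambda(1,s)$ for all but countably many $s$. If $1/r(v)>s$, then $v<h_1(u|su)$ for arbitrarily small $u$. Therefore
$$\mathbb P(1/r(V)>s)\le\partial_2\Lambda(1,s)\qquad\text{for almost all } s.$$
Integrating over $(0,\infty)$ and over $(0,1)$ gives
$$\mathbb E[1/r(V)]\le1,\qquad\mathbb E\min\{1/r(V),1\}\le\Lambda(1,1)<1 .$$
In particular, $r(V)$ is not almost surely equal to one. Since $\log r>1-1/r$ for $r\ne1$, we get $\mathbb E\log r(V)>0$.

Put $\xi(v)=\inf_{u\le\delta}\log(g_v(u)/u)$, which lies in $[\log v,\log(1/\delta)]$. By monotone convergence we can fix $\delta$ with $\mathbb E\xi(V)>0$. By monotonicity of $g_v$,
$$\log g_v(u)\ge\log\min(u,\delta)+\xi(v)\qquad\text{for all } u.$$
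Iterating this inequality, $U^{(n)}_t=g_{V_t}\circ\dots\circ g_{V_{t-n}}(u)$ satisfies
$$\inf_n\log U^{(n)}_t\ge\log\min(u,\delta)+\inf_{m\ge0}\sum_{i=0}^m\xi(V_{t-i}).$$
The right side is almost surely finite by the ergodic theorem. The same argument for the survival copula gives $\sup_nU^{(n)}_t<1$.

So $U^-_t=\liminf_nU^{(n)}_t$ and $U^+_t=\limsup_nU^{(n)}_t$ lie in $(0,1)$. As $g_v$ is continuous and monotone, both satisfy $U^\pm_t=g_{V_t}(U^\pm_{t-1})$. They are fixed measurable functions of $w_t,w_{t-1},\dots$, and hence stationary and ergodic. ∎

### B.2. Proof of Proposition 2: Uniqueness and mixing

Deducing uniqueness from the equivalence of conditional laws of the noise is in the spirit of the quasi-Markov property of Hairer (2007). Let $Q_x$ be the law of $\{U_t\}_{t\ge1}$ when $X_0=x$.

*Step 1: all $Q_x$ are equivalent.* By Eq. 3, $(U_1,\dots,U_p)$ has a positive density $\varphi_x$ under $Q_x$. Given its value $u$, the vector $W_p=a(x,u)$ is determined. The remaining path is a function of $u$ and $\{V_t\}_{t>p}$, and this function does not depend on $x$. Thus for every measurable set $A$ of paths,
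$$Q_x(A)=\int\varphi_x(u)\,\mathcal L_{a(x,u)}(A_u)\,du,$$
with sets $A_u$ that do not depend on $x$. By invertibility, whether the integral vanishes does not depend on $x$.

*Step 2: the tail $\sigma$-field is trivial.* Take a stationary solution, and let $Q$ be its law of $\{U_t\}_{t\ge1}$. It is a mixture of the $Q_x$, so it is equivalent to each of them. Let $A$ be a tail event with $Q(A)>0$. For each $n$ write $A=\{(U_{n+t})_{t\ge1}\in A_n\}$. By stationarity, $Q(A_n)=Q(A)$. Since $Q\ll Q_x$, the function $m(x)=\inf_nQ_x(A_n)$ is positive for every $x$.

By the Markov property and Lévy's zero-one law, $Q_{X_n}(A_n)\to\mathbf 1_A$ almost surely. Hence $m(X_n)\to0$ on $A^c$. The sequence $m(X_n)$ is stationary and positive, so $Q(A^c)=0$.

*Step 3: parts i) and ii).* Let $\mathcal G_n=\sigma(U_t:t>n)$. The total variation distance between $Q_x$ and $Q$ on $\mathcal G_n$ is
$$d_n(x)=\tfrac12\,\mathbb E_Q\big|\mathbb E_Q[dQ_x/dQ\,|\,\mathcal G_n]-1\big| .$$
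It tends to zero by reverse martingale convergence and Step 2. This proves ii). It also identifies $Q$ as a limit that does not depend on the chosen solution. Finally, the $\beta$-mixing coefficient at lag $n+1$ is at most $\mathbb E\,d_n(X_0)$, which tends to zero by dominated convergence.

*Step 4: part iii).* The solutions $U^-\le U^+$ of Appendix B.1 have the same law by i), so they coincide almost surely. The limits for two starting values are likewise ordered and equal in law, and hence equal. ∎

### B.3. Proofs of Proposition 3 and Corollary 1

Write $F_t=F^1_t$ and $B_t=B^1_t$, so that $V_t=h_2(F_t|B_{t-1})$. We construct $C_2$ so that a slowly varying $\{V_t\}$ keeps $F_t$ in a range where $U_t$ shrinks.

*Step 1: behavior near zero.* Since $C_1$ is concave in each argument, as $u\downarrow0$,
$$h_1(ru|u)\to A(r)=\partial_2\Lambda(r,1),\qquad\tilde h_1(u|ru)\to\tilde A(r)=\partial_1\Lambda(r,1).$$
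We have $A'>0$, and homogeneity of $\Lambda$ gives $\tilde A'(r)=-A'(r)/r$. Both functions therefore take values in $(0,1)$. As $A(1)>0$, there is $r_*<1$ with $1-A(r_*)<r_*$.

Take a short interval $[r_1,r_2]\subset(0,1)$ around $r_*$. Put $K=[x_1,x_2]=A([r_1,r_2])$, and let $J\subset(0,1)$ be an open interval containing $\tilde A([r_1,r_2])$. These can be chosen with $|J|$ arbitrarily small and $|J|/|K|$ arbitrarily close to $1/r_*$. We can thus fix them, together with some $\tau\in(0,1)$, so that
$$\frac{|J|}{1-|J|}<\tau<\frac{|K|}{1-x_2}. \tag{B.2}$$

Fix $\bar r\in(r_2,1)$. The functions $r\mapsto h_1(ru|u)$ and $r\mapsto\tilde h_1(u|ru)$ are monotone. Their convergence at points just outside $[r_1,r_2]$ gives $u_0>0$ such that, whenever $U_{t-1}\le u_0$,
$$F_t\le x_2\ \Rightarrow\ U_t\le\bar rU_{t-1},\qquad\quad F_t\in K\ \Rightarrow\ B_t\in J. \tag{B.3}$$

*Step 2: the copula $C_2$.* Let $0<\varepsilon<1-x_2$. By Eq. B.2 there are continuous functions $\chi$ and $\varphi$ on $[0,1]$, each with integral zero, such that

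- $\chi=1$ on $J$, and $-\tau\le\chi\le1$ everywhere;
- $\varphi=0$ on $[0,x_1]$, $\ 0\le\varphi<1/\tau$ on $K$, and $-1<\varphi\le0$ on $[x_2,1]$;
- $\int_K\varphi=1-x_2-\varepsilon$.

Then $c_2(x,y)=1+\varphi(x)\chi(y)$ is a continuous positive copula density on $[0,1]^2$. Its $h$-function is $h_2(x|y)=x+\chi(y)\int_0^x\varphi$, where $0\le\int_0^x\varphi\le1-x$. Put $\gamma=|K|-\tau(1-x_2)>0$. For all $y$,
$$h_2(x_1|y)=x_1,\qquad h_2(x_2|y)\ge x_1+\gamma,\qquad1-h_2(x|y)\le2(1-x). \tag{B.4}$$
For $y\in J$ we have in addition $h_2(x_2|y)=1-\varepsilon$.

*Step 3: the drift.* By Eq. 5 and the last inequality in Eq. B.4, we always have
$$\log(U_t/U_{t-1})\le R(V_t),\qquad R(v)=\frac1\eta\log\frac{2M}{1-v}.$$
The function $R$ is integrable and does not depend on $\varepsilon$.

For an integer $N$ and $t>N$, let $G_t$ be the event that among $V_{t-N},\dots,V_t$ some value is at most $x_1$, all values are at most $1-\varepsilon$, and consecutive values differ by at most $\gamma$. Suppose that $G_t$ occurs and that all values of $U$ before time $t$ are at most $u_0$. We show that $F_t\le x_2$.

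Let $s$ be the last index in the window with $V_s\le x_1+\gamma$. Then $F_s\le x_2$ by Eq. B.4, which settles the case $s=t$. If $s<t$, then $V_s\ge V_{s+1}-\gamma>x_1$. Hence $F_s\in K$, and $B_s\in J$ by Eq. B.3. Since $x_1<V_{s+1}\le1-\varepsilon$, it follows that $F_{s+1}\in K$. Repeating this step gives $F_t\in K$.

Thus the inequality of Lemma A.5 holds with $\zeta_t=\log\bar r$ if $t>N$ and $G_t$ occurs, and $\zeta_t=R(V_t)$ otherwise. As $V_t$ is uniform and $R$ is integrable, there is $\delta>0$ such that $\mathbb P(G_t^c)<\delta$ implies $\mathbb E\zeta_t<0$. This $\delta$ does not depend on $\varepsilon$, $N$ or the MAG part.

*Step 4: the MAG part.* Let $V_t=\Phi(Z_t)$ with
$$Z_t=\sigma_q^{-1}\sum_{j=0}^qe^{-j/q}\,\Phi^{-1}(w_{t-j}),\qquad\sigma_q^2=\sum_{j=0}^qe^{-2j/q}\ge qe^{-2}.$$
The zeros of the moving average polynomial have modulus $e^{1/q}$, so Lemma A.2 b) gives invertibility. Comparing coefficients shows that $\mathbb E(Z_t-Z_s)^2\le3e^2|t-s|/q$. The increments are Gaussian. By Kolmogorov's criterion, the linear interpolations of $i/q\mapsto Z_i$, $q\ge1$, therefore form a tight family in $C[0,2m]$ for every integer $m$.

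Take $N=2mq$. The window contains $m$ independent values of $V$, so the first requirement in $G_t$ fails with probability at most $(1-x_1)^m$. Choose $m$ to make this less than $\delta/3$. By tightness, choose $\varepsilon$ so that the second requirement fails with probability less than $\delta/3$ for all $q$. Again by tightness, choose $q$ so large that the third fails with probability less than $\delta/3$.

Then $\mathbb E\zeta_t<0$. For fixed $W_0$, the sequence $\{\zeta_t\}_{t>N+q}$ is stationary and ergodic, so its partial sums tend to $-\infty$. Lemma A.5 completes the proof of Proposition 3. ∎

*Proof of Corollary 1.* The members of the listed families without tail dependence are proper by Lemma A.1. So i) implies ii) by Proposition 1 i).

The remaining members are doubly SI. The Clayton copula has $\Lambda(x,y)=(x^{-\alpha}+y^{-\alpha})^{-1/\alpha}$ and
$$h_1(ru|u)=(1+r^{-\alpha}-u^\alpha)^{-1-1/\alpha}\ge1-(1+1/\alpha)r^{-\alpha}.$$
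The survival Gumbel and survival Joe copulas with parameter $\alpha>1$ have $\Lambda(x,y)=x+y-(x^\alpha+y^\alpha)^{1/\alpha}$. Differentiating the Gumbel and Joe copulas gives
$$h^{\rm Gumbel}(x|y)\le\Big(\frac{\log x}{\log y}\Big)^{1-\alpha},\qquad h^{\rm Joe}(x|y)\le\Big(\frac{1-x}{1-y}\Big)^{1-\alpha}.$$
At $x=1-ru$ and $y=1-u$ with $r\ge1$, both bounds are at most $r^{1-\alpha}$. This is Eq. 5 for the survival copulas.

Proposition 3 thus applies in all three cases. Replacing $(U_t,w_t)$ by $(1-U_t,1-w_t)$ replaces every copula of the model by its survival copula. Hence ii) fails for the Clayton, Gumbel and Joe copulas whenever i) fails. ∎

### B.4. Proof of Proposition 4: Clayton pair copulas

Write $F_t=F^1_t$, $B_t=B^1_t$ and $\kappa=\alpha/(1+\alpha)$. The $h$-functions of $C_1$ give the identities
$$U_t^{-\alpha}=1+U_{t-1}^{-\alpha}(F_t^{-\kappa}-1),\qquad B_t^\kappa=1-(1-U_{t-1}^\alpha)F_t^\kappa. \tag{B.5}$$
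Moreover, $F_t=g(V_t|B_{t-1})$, where
$$g(v|y)=\big(1+y^{-\varepsilon}(v^{-\varepsilon/(1+\varepsilon)}-1)\big)^{-1/\varepsilon}$$
is increasing in $y\in(0,1]$, and $g(v|1)=v^{1/(1+\varepsilon)}$.

*Step 1: a bound that does not depend on the state.* Put $\psi_\eta(x)=(1-(1-\eta)x^\kappa)^{1/\kappa}$, which is decreasing in $x$. If $U_{t-1}^\alpha\le\eta$, then $\psi_0(F_t)\le B_t\le\psi_\eta(F_t)$. Starting from $F_{t-2}\le g(V_{t-2}|1)$, we bound $B_{t-2}$ and $F_{t-1}$ from below, and then $B_{t-1}$ and $F_t$ from above. As long as all earlier values of $U$ are at most $u_0=\eta^{1/\alpha}$, this gives for $t\ge3$
$$F_t\le\bar F_t:=g\Big(V_t\,\Big|\,\psi_\eta\big(g\big(V_{t-1}\,\big|\,\psi_0(g(V_{t-2}|1))\big)\big)\Big).$$
For $t=1,2$ put $\bar F_t=g(V_t|1)$. By Eq. B.5, the inequality of Lemma A.5 holds with $\zeta_t=-\alpha^{-1}\log(\bar F_t^{-\kappa}-1)$. The MAG part is invertible by Lemma A.2 b). By the ergodic theorem, it remains to show that, for the stationary sequence $\{V_t\}$ and $t\ge3$,
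$$\mathbb E\log(\bar F_t^{-\kappa}-1)>0. \tag{B.6}$$

*Step 2: the limiting case $\kappa=1$, $\eta=0$.* Here $\psi_0(x)=1-x$, and the left side of Eq. B.6 equals $\mathbb E[\operatorname{logit}V_t-\operatorname{logit}\bar F_t]$. A Taylor expansion in $\varepsilon$ gives, locally uniformly on $(0,1)^2$,
$$\operatorname{logit}g(v|y)=\operatorname{logit}v+\varepsilon\,m(v)(1+\log y)+O(\varepsilon^2),\qquad m(v)=\frac{-\log v}{1-v}.$$
The outer conditioning argument in $\bar F_t$ tends to $1-V_{t-1}$ as $\varepsilon\downarrow0$. For $\varepsilon\le1$ we also have
$$\operatorname{logit}\bar F_t\le\operatorname{logit}\big(V_t^{1/(1+\varepsilon)}\big)\le\operatorname{logit}V_t+\varepsilon\,\frac{-\log V_t}{1-\sqrt{V_t}},$$
and the last fraction is integrable. Since $\mathbb E\log(1-V_{t-1})=-1$, Fatou's lemma yields
$$\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E[\operatorname{logit}V_t-\operatorname{logit}\bar F_t]\ge-\operatorname{Cov}\big(m(V_t),\log(1-V_{t-1})\big).$$
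Both functions in the covariance are strictly decreasing and square integrable. The pair $(V_t,V_{t-1})$ has a normal copula with parameter $\theta\sqrt{1-\theta^2}<0$, so the covariance is strictly negative. Hence Eq. B.6 holds at $(\kappa,\eta)=(1,0)$ for all small $\varepsilon$.

*Step 3: finite $\alpha$.* Fix such an $\varepsilon\le1$. For $\kappa\ge1/2$, the integrand in Eq. B.6 is continuous in $(\kappa,\eta)$ and bounded below by the integrable variable $\log(V_t^{-1/4}-1)$. By Fatou's lemma, Eq. B.6 persists for all $(\kappa,\eta)$ near $(1,0)$. Since $\kappa\to1$ as $\alpha\to\infty$, Lemma A.5 applies for all large $\alpha$. ∎

### B.5. Proof of Proposition 5: The Frank MAG-copula

The Frank density is smooth and positive on $[0,1]^2$, and
$$\operatorname{logit}h_\theta(v|w)=-\theta w+\log\frac{e^{-\theta v}-1}{e^{-\theta}-e^{-\theta v}}. \tag{B.7}$$

**Part i).** Eq. B.7 and $h_\theta(V_1|w_0)=w_1$ give $|\partial_wh_\theta(V_1|w_0)|=|\theta|w_1(1-w_1)$. The expected logarithm of this variable is $\log|\theta|-2<0$. The claim follows from Lemma A.2 c) and Proposition 2.

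**Part ii).** Put $\beta=-\theta>e^2$. We choose $C_1$ so that the autoregression becomes the residual recursion of the MAG part.

Consider the Markov chain that moves from $y$ to $h_\theta(V|y)$, with a new independent uniform $V$ at each step. Its transition density $1/c_\theta(h_\theta^{-1}(y'|y)\,|\,y)$ is continuous and positive on $[0,1]^2$. By Doeblin's theorem it has an invariant distribution function $G$, whose density is then continuous and positive on $[0,1]$. Let $C_1$ be the copula of the later and the earlier of two consecutive states of the stationary chain. Its density is continuous and positive on $[0,1]^2$, and
$$h_1^{-1}(v|u)=G\big(h_\theta(v\,|\,G^{-1}(u))\big)$$
is increasing in $u$. So $C_1$ is SI. For $Y_t=G^{-1}(U_t)$, Eq. 2 becomes
$$Y_t=h_\theta(V_t\,|\,Y_{t-1}). \tag{B.8}$$

One stationary solution is $Y_t=w_t$, with mean $1/2$. The maps in Eq. B.8 are continuous and increasing from $[0,1]$ into $(0,1)$. Therefore the iterates started from $1$ at time $-n$ decrease, as $n\to\infty$, to a stationary solution $Y^+$. Those started from $0$ increase to a stationary solution $Y^-$. All three solutions are functions of the present and past innovations, and hence ergodic.

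Now start Eq. B.8 at $Y_0=1$ and put $D_t=Y_t-w_t\in(0,1)$. By Eq. B.7, $\operatorname{logit}Y_t=\operatorname{logit}w_t+\beta D_{t-1}$. The logistic function $\sigma$ satisfies $\sigma'(x+s)\ge e^{-|s|}\sigma'(x)$, so
$$D_t\ge\beta\,w_t(1-w_t)\,D_{t-1}\,e^{-\beta D_{t-1}}.$$
Taking logarithms and expectations, and using $\mathbb E\log D_0=-1$, we obtain
$$0\ge\mathbb E\log D_n\ge-1+n(\log\beta-2)-\beta\sum_{t=0}^{n-1}\mathbb ED_t .$$
By stationarity of $\{V_t\}$, the variable $Y_t$ has the law of the iterate at time $0$ started from $1$ at time $-t$. Thus $\mathbb ED_t\to\mathbb EY_0^+-1/2$. Dividing by $n$ and letting $n\to\infty$ gives
$$\mathbb EY^+_0\ge\frac12+\frac{\log\beta-2}{\beta}>\frac12 .$$
The same argument with $Y_0=0$ and $D_t=w_t-Y_t$ gives $\mathbb EY^-_0<1/2$. Hence $G(Y^-_t)$, $G(w_t)$ and $G(Y^+_t)$ are stationary ergodic solutions with three different marginal distributions. ∎
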